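# The Speed Limit of Estimation and Learning without Recall over Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Networked agents receive streams of samples about an unknown parameter. In each round, every agent forms the minimum variance unbiased linear combination of its new samples and its neighbors' latest estimates. For Gaussian data this is exact Bayesian inference without recall. We prove that on every strongly connected network, a round in which the $n$ agents receive $\nu_1,\ldots,\nu_n$ samples is worth, in the long run, at most
$$\Gamma=\sum_j\nu_j-\frac{(n-1)^2}{\sum_j 1/\nu_j}$$
samples. The bound has a finite-time form, covers directed and time-varying networks, and is attained for every pattern of sample sizes. In particular, any number of equally informed agents learn more slowly than two of them would by pooling their data, and only heterogeneous data can lift this limit. The same constant limits the tracking of a drifting state. For Gaussian data on any connected undirected network, it is also the exact supremum of the common learning rates of log-linear rules that are not overconfident. For identical agents with general likelihoods we determine this supremum too, and it grows at most logarithmically in $n$. Finally, we show that sufficiently intermittent data, or one additional number of memory per agent, restores efficiency.

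*Index Terms*—Distributed Estimation, Social Learning, Imperfect Recall, Log-Linear Learning, Intermittent Observations, Distributed Kalman Filtering.

## I. INTRODUCTION

Most rules for learning over networks have no recall: an agent's next opinion depends only on the current opinions in its neighborhood and on its newest observation. This holds for DeGroot's model [2], for its extension to streams of signals [3], and for the log-linear rules of distributed hypothesis testing [4], [5], [6]. Rahimian and Jadbabaie [1] adapt such rules to data that vary in size, quality and timing. They observe that one log-linear rule, derived from a naive use of Bayes' formula [7], reaches certainty on bounded evidence. Their rules for streams err in the opposite direction. The log-linear rule gains confidence at $1/n$ times the rate of a fusion center. The linear rule gives a new sample the weight $1/t$, although the estimate being updated is worth about $nt$ samples. This leaves a basic question. How fast can agents without recall learn if they weigh their evidence correctly, and how does the answer depend on the heterogeneity of their data?

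Optimal weighing of neighbors' estimates has been studied both as a design principle for distributed Kalman filters [8], [9] and as a model of rational behavior. Mossel and Tamuz [10] show that with initial data alone it is efficient on vertex-transitive graphs. Frongillo, Schoenebeck and Tamuz [11] find it suboptimal for tracking a changing state on the complete graph. Two works are closest to ours. Dasaratha and He [12] show that successive generations of Gaussian agents with symmetric observation sets gain fewer than two signals per generation. Dasaratha, Golub and Hak [13] show that diverse signal qualities enable good tracking in large random networks, and that identical signals prevent it in networks with symmetric neighborhoods. The constant two and the benefit of diversity are their discoveries.

These results leave open whether some asymmetric network lets identical agents escape the limit, and how much a given amount of heterogeneity can buy. We prove a sharp bound that answers both questions for the long-run rate. It plays a role like that of the bound of Huang, Strack and Tamuz [14], which extended a speed limit for complete networks [15] to all networks. Their agents have perfect recall and exchange discrete actions, so the cause of the loss is different.

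### A. The Model, Problem Statements and Organization

There are $n\geq2$ agents, labeled by $[n]$. In round $t\geq1$, agent $i$ sees the round-$(t-1)$ opinions of a nonempty set $\mathcal N_{i,t}\subseteq[n]$, which may contain $i$. The network has *delay* $D$ if, for all $i,j$ and $t\geq0$, there is a chain $j=i_0,i_1,\ldots,i_D=i$ with $i_{k-1}\in\mathcal N_{i_k,t+k}$. For a fixed strongly connected graph in which agents see their own opinions, $D$ can be taken to be the diameter.

For a vector $\nu=(\nu_1,\ldots,\nu_n)$ of sample sizes, write $S=\sum_j\nu_j$ and $H=\sum_j1/\nu_j$, with $H=\infty$ if some $\nu_j=0$. Define
$$\Gamma(\nu)=\max_{c_1+\cdots+c_n=1}\ \sum_j\nu_j(2c_j-c_j^2)=S-\frac{(n-1)^2}{H}. \tag{1}$$
The second equality is the Cauchy–Schwarz inequality applied to $\sum_j(1-c_j)=n-1$. In terms of the arithmetic and harmonic means of the sample sizes,
$$\Gamma(\nu)=n\,(\mathrm{AM}-\mathrm{HM})+\Big(2-\frac1n\Big)\mathrm{HM}. \tag{2}$$
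The first term grows with the population, and it vanishes exactly when the data are homogeneous.

Section II proves that $\Gamma$ limits minimum variance estimation of a fixed or drifting state. Section III finds the best rate of log-linear rules with freely designed coefficients. Section IV gives two ways to recover efficiency, and Section V concludes. All proofs are in the appendix.

## II. MINIMUM VARIANCE ESTIMATION WITHOUT RECALL

In round $t$, agent $i$ receives $\nu_{i,t}\in\mathbb N_0$ samples. All samples are independent, with a common unknown mean and a common variance $\sigma^2$. They may be, for example, the sufficient statistics of an exponential family as in [1]. The agents know the network and the sample sizes, which are otherwise arbitrary.

> In round $t$, agent $i$ computes the mean $\bar{\mathbf s}_{i,t}$ of its new samples and announces
> $$\boldsymbol\mu_{i,t}=\sum_{j\in\mathcal N_{i,t}}a_{ij}(t)\,\boldsymbol\mu_{j,t-1}+d_{i,t}\,\bar{\mathbf s}_{i,t}. \tag{I}$$
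> The coefficients are real, sum to one, and minimize the variance of $\boldsymbol\mu_{i,t}$. Terms based on no samples are omitted.

Write $\mathrm{Var}\{\boldsymbol\mu_{i,t}\}=\sigma^2/P_{i,t}$, so that the estimate is worth $P_{i,t}$ samples. An agent with no estimate has $P_{i,t}=0$. For Gaussian samples, (I) is the posterior mean under a flat prior, given what the agent sees. It also describes Bayesian agents who exchange beliefs about two Gaussian hypotheses, and their error exponent is proportional to $P_{i,t}$.

Let $N_T$ be the total number of samples up to round $T$, and let $\bar S$ be the largest number received by the network in one of these rounds. Put
$$G_T=\sum_{t\leq T}\Gamma(\nu_{1,t},\ldots,\nu_{n,t}).$$

**Theorem 1** (The Speed Limit). *Under* (I)*, for every network with delay $D$, all sample sizes with $N_T\geq1$, and every agent $i$,*
$$\sqrt{P_{i,T}}\ \leq\ \sqrt{G_T}+(D+2)^2\sqrt{\bar S}\,\ln(eN_T). \tag{3}$$
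*The leading term is sharp:*

*(a) On the complete network, $\mathcal N_{i,t}=[n]$, we have $P_{i,T+1}\geq G_T$ for all sample sizes.*

*(b) On a fixed vertex-transitive network with finite delay and $\nu_{i,t}=\nu\geq1$, we have $P_{i,T}/T\to(2-1/n)\nu$.*

With one sample per agent per round, (3) gives
$$\limsup_{T\to\infty}P_{i,T}/T\leq2-1/n$$
on every network with finite delay. On a connected undirected graph, the linear rule of [1] with aperiodic Metropolis weights has variance $(1+o(1))\sigma^2/(nT)$. Thus, letting every agent minimize its own variance in every round multiplies everyone's asymptotic variance by more than $n/2$. Part (b) shows that the loss occurs even on the graphs where (I) is efficient for initial data. The factor $\sqrt{\bar S}$ in (3) is necessary, since a complete network recovers all the samples of the first round.

Heterogeneity changes the picture. On a complete network, agents with two samples each per round gain fewer than four samples per round in the long run. If half of them discard one sample in each round, all of them gain about $n/6$. If a single agent discards both, all of them gain $2(n-1)$.

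The constant two has a simple explanation. If all estimates are worth about $\gamma t$ samples, each agent gives its new sample a weight near $1/(\gamma t)$. An error shared by all agents then decays like $t^{-1/\gamma}$, which is compatible with a variance of order $1/t$ only if $\gamma\leq2$. This is the classical gain threshold of stochastic approximation [16]. For a general network, however, the coefficients in (I) may be negative and large, they need not converge, and the agents' weights on new data differ. Information could also accumulate in the differences between estimates and be extracted much later. The proof follows an observer who sees all $n$ current estimates. It shows that this observer gains information at rate at most $\Gamma$ while the agents keep up with it, and that it cannot stay far ahead of them.

We next let the state drift, as in [11], [13]. Suppose that $\boldsymbol\theta_t$ is a random walk whose steps have mean zero and variance $q>0$. In each round, agent $i$ receives $\nu_i\geq1$ samples of $\boldsymbol\theta_t$ with independent noise of unit variance. It uses (I) to minimize its mean square error about $\boldsymbol\theta_t$. A *steady state* is a finite error covariance matrix that this update preserves.

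**Theorem 2** (Tracking a Drifting State). *On a fixed strongly connected network of diameter $D$, every steady state gives every agent a mean square error*
$$V_i\geq\big(1-D\sqrt{Sq}\big)\sqrt{q/\Gamma(\nu)}-q. \tag{4}$$
*On the complete network, $V_i\leq\sqrt{q/\Gamma(\nu)}+q$.*

For comparison, a Kalman filter that receives all samples $D$ rounds late has error at most $(1+D\sqrt{Sq})\sqrt{q/S}$. So (4) is effective in the regime $D\sqrt{Sq}\ll1$, where propagation delays cost almost nothing. There, identical agents improve on a lone agent's error by a factor of at most about $\sqrt2$, while the available gain is $\sqrt n$.

## III. LOG-LINEAR LEARNING WITHOUT OVERCONFIDENCE

We now drop local optimality and let a designer choose the coefficients. There are two states, $\theta$ and $\theta'$. Observations are independent across agents and i.i.d. over time. An observation may be a batch of random size, so the intermittent streams of [1] are included. Let $\boldsymbol\lambda_{j,t}$ be the log-likelihood ratio of $\theta$ to $\theta'$ for agent $j$'s observation, and put
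$$K_j=\mathbb E_\theta\{\boldsymbol\lambda_{j,1}\},\qquad \Lambda_j(c)=\ln\mathbb E_{\theta'}\{e^{c\boldsymbol\lambda_{j,1}}\}.$$
We assume that the two laws are mutually absolutely continuous, that each $\Lambda_j$ is finite on $\mathbb R$, and that some $K_j>0$.

> Starting from $\boldsymbol\phi_{i,0}=0$, the log-belief ratios are updated by
> $$\boldsymbol\phi_{i,t}=\sum_{j\in\mathcal N_{i,t}}a_{ij}(t)\,\boldsymbol\phi_{j,t-1}+\boldsymbol\lambda_{i,t}, \tag{II}$$
> where the $a_{ij}(t)$ are arbitrary deterministic real numbers.

In words, each agent pools beliefs with arbitrary exponents and applies Bayes' rule to its own observation. The rule has *common rate* $r$ if $\mathbb E_\theta\{\boldsymbol\phi_{i,t}\}/t\to r$ for every $i$. Large exponents can inflate this rate at will, so a constraint is needed. We call the rule *honest* if
$$\mathbb E_{\theta'}\{e^{\boldsymbol\phi_{i,t}}\}\leq1\qquad\text{for all }i\text{ and all sufficiently large }t. \tag{5}$$
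This is the e-value property [17], which every Bayesian posterior satisfies. It guarantees that when $\theta$ is false, an agent states odds of at least $k$ to one in its favor with probability at most $1/k$. The rule for streams in [1] is honest, with rate $\frac1n\sum_jK_j$.

In this section the network is a fixed connected undirected graph, and agents see their own beliefs. Let $r^\star$ be the supremum of the common rates of honest rules.

**Theorem 3** (Identical Agents). *Suppose that $K_j=K$ and $\Lambda_j=\Lambda$ for all $j$. Then on every such network $r^\star=g_nK$, where*
$$g_n=\sup\Big\{g\geq1:\ \int_0^1\Lambda\Big(\frac{x^{1/g-1}}n\Big)dx\leq0\Big\}. \tag{6}$$
*For a Gaussian shift, $g_n=2-1/n$. In general,*
$$\lim_{n\to\infty}\frac{g_n}{\ln n}=\frac1{\ln(1+L/K')},$$
*where $K'=-\Lambda'(0)$ and $L\in(0,\infty]$ is the essential supremum of $\boldsymbol\lambda_{1,1}$.*

**Theorem 4** (Heterogeneous Agents). *On every such network, the following hold.*

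*(a) If agent $j$ receives $\nu_j$ samples per round from a Gaussian shift model with divergence $\kappa$ per sample, then $r^\star=\kappa\,\Gamma(\nu)$.*

*(b) For general likelihoods, if some agent receives no data, then $r^\star=\sum_jK_j$, the rate of a fusion center.*

None of these values depends on the graph. The optimal influence of agent $j$ in (1) is $c_j=1-(n-1)/(H\nu_j)$, which is negative for poorly informed agents. Their beliefs serve as a record of what was already known, and subtracting them isolates the others' news.

The common rate is a hypothesis in Theorems 3 and 4. For the agents of Theorem 1, no agreement is assumed.

## IV. RESTORING EFFICIENCY BY INTERMITTENCE OR MEMORY

We return to the setting of Theorem 1. The limit can be lifted by changing the timing of the data while keeping its average rate. It can also be lifted by a very small memory.

> Agent $i$ also stores the mean $\mathbf m_{i,t}$ of all its own samples so far, and announces
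> $$\boldsymbol\mu_{i,t}=\sum_{j\in\mathcal N_{i,t}}a_{ij}(t)\,\boldsymbol\mu_{j,t-1}+d_{i,t}\,\bar{\mathbf s}_{i,t}+d'_{i,t}\,\mathbf m_{i,t}, \tag{III}$$
> with coefficients that sum to one and minimize the variance.

**Theorem 5** (Intermittence and Memory). *Consider any network with delay $D$.*

*(a) Let the sample sizes be independent across agents, i.i.d. over time, and independent of the sample values. Suppose that they have finite means $\nu_j$ and are nonzero with probability at most $p$. Then under* (I)*, almost surely,*
$$\liminf_{T\to\infty}P_{i,T}/T\geq(1-p)^{nD}\sum_j\nu_j.$$

*(b) Under* (III)*, for arbitrary sample sizes,*
$$P_{i,T}\geq N_T-D\bar S-D\sqrt{n\bar SN_T}.$$

On any given network, equal steady streams leave rule (I) with less than a fraction $2/n$ of the information. The same average streams, delivered in sufficiently rare bursts, are used almost completely.

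## V. CONCLUDING REMARKS

For the Bayesian agents of Section II, confidence and accuracy coincide, so $\Gamma$ limits both. For designed rules, Section III limits only the confidence that can be honestly stated. Standard log-linear pooling is underconfident, yet in Gaussian problems its error probability can be within a constant factor of the centralized one; see [18], [19] for the size of this gap. A designer may also give up the Bayesian treatment of private observations and raise the likelihood to a power [20]. The weight $1/t$ in the linear rule of [1] has the same effect. Our results explain why efficient rules without recall make such departures when the data are homogeneous.

Two questions remain open. We have not determined the exact rate of (I) on a general network, or $r^\star$ for general heterogeneous likelihoods. We also stress that Theorem 1 concerns exact Bayesian agents only for Gaussian data. For other laws it concerns the best linear unbiased estimates.

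Unequal and intermittent data are usually treated as a difficulty that an aggregation rule must accommodate. *For agents who optimally combine estimates without recall, they are the only way for the long-run speed of learning to grow with the size of the network.*

## APPENDIX
## PROOFS OF THE MAIN RESULTS

When all $\nu_j>0$, put $b=(n-1)/H$. Expanding the squares and using $SH\geq n^2$ gives
$$\sum_j\frac{(\nu_j-b)^2}{\nu_j}=\Gamma-2b,\qquad b\leq\frac Sn,\qquad b\sqrt H\leq\sqrt S. \tag{7}$$

### A. Proof of Theorem 1, The Speed Limit

To prove (3), we may assume that no samples arrive after round $T$. Work in the Euclidean space with one coordinate for each sample. Let $\mathbb 1$ be the all-ones vector, and let $\mathbb 1_{j,t}$ be the indicator of the samples that agent $j$ receives in round $t$.

A weighted sum of samples with weight vector $w$, rescaled to be unbiased, is worth $\langle w,\mathbb 1\rangle^2/\|w\|^2$ samples. Over a subspace, this is maximized by the orthogonal projection of $\mathbb 1$. Hence (I) is represented by $w_{i,0}=0$ and
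$$w_{i,t}=u_{i,t}+\mathbb 1_{i,t}, \tag{8}$$
where $u_{i,t}$ is the projection of $\mathbb 1$ onto the span of $\{w_{j,t-1}:j\in\mathcal N_{i,t}\}$. This is the signal-counting description of [12]. With $p_{i,t}=\langle u_{i,t},\mathbb 1\rangle$, we have
$$P_{i,t}=\|w_{i,t}\|^2=\langle w_{i,t},\mathbb 1\rangle=p_{i,t}+\nu_{i,t}.$$

If $j\in\mathcal N_{i,t}$, then $p_{i,t}\geq P_{j,t-1}$, and $\mathbb 1-w_{i,t}$ is orthogonal to $w_{j,t-1}$. Therefore $\|w_{i,t}-w_{j,t-1}\|^2=P_{i,t}-P_{j,t-1}$. Summing along a chain and using Cauchy–Schwarz, we get for all $i,j$
$$p_{i,t+D}\geq P_{j,t},\qquad \|w_{i,t+D}-w_{j,t}\|^2\leq D\,(P_{i,t+D}-P_{j,t}). \tag{9}$$
Let $m_t=\min_iP_{i,t}$, which is nondecreasing, and let $\Delta_t=m_{t+D}-m_{t-1}$. Then
$$m_{t-1}\leq p_{j,t}\leq P_{j,t}\leq m_{t+D},\qquad \nu_{j,t}\leq\Delta_t. \tag{10}$$

Let $f_t$ be the projection of $\mathbb 1$ onto the span of $w_{1,t},\ldots,w_{n,t}$, and put $Q_t=\|f_t\|^2$. This is the worth of the best combination of all current estimates, so $P_{i,t}\leq Q_t$. Equivalently,
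$$Q_t=\min\big\{\|f\|^2:\ \langle f,w_{j,t}\rangle=\langle\mathbb 1,w_{j,t}\rangle\text{ for all }j\big\}. \tag{11}$$
Call a round *full* if every agent receives a sample. In the rest of this proof, $S,H,b,\Gamma$ refer to round $t$. Two feasible points of (11) give the bounds that we need.

**Lemma 1.** *Suppose that* (8) *holds with each $u_{j,t}$ an arbitrary vector in the span of $w_{1,t-1},\ldots,w_{n,t-1}$. Then $Q_t\leq Q_{t-1}+S$. In a full round, for every real $a$,*
$$Q_t\leq(1+a)^2Q_{t-1}+\sum_j\frac{(\nu_{j,t}-ap_{j,t})^2}{\nu_{j,t}}.$$

*Proof.* The vector $f_{t-1}$ is supported on earlier samples, and $\langle f_{t-1},u_{j,t}\rangle=p_{j,t}$. Hence $f_{t-1}+\sum_j\mathbb 1_{j,t}$ is feasible in (11). In a full round, so is
$$(1+a)f_{t-1}+\sum_j\Big(1-\frac{ap_{j,t}}{\nu_{j,t}}\Big)\mathbb 1_{j,t}.$$
The two bounds are the squared norms of these vectors. $\square$

**Lemma 2.** *Under* (I)*, in a full round,* $\sqrt{Q_t}\leq\sqrt{m_{t+D}}+\tfrac12D\Delta_t\sqrt H$.

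*Proof.* Let $z=w_{k,t+D}$ for an agent $k$ attaining $m_{t+D}$. Put
$$\delta_j=\langle\mathbb 1-z,w_{j,t}\rangle=\tfrac12\|z-w_{j,t}\|^2-\tfrac12(m_{t+D}-P_{j,t}).$$
By (9) and (10), $|\delta_j|\leq D\Delta_t/2$. Among $w_{1,t},\ldots,w_{n,t}$, only $w_{j,t}$ involves agent $j$'s new samples. So $z+\sum_j(\delta_j/\nu_{j,t})\mathbb 1_{j,t}$ is feasible in (11), and the triangle inequality gives the claim. $\square$

*The one-round bound.* If round $t$ is not full, then $\Gamma=S$ and Lemma 1 gives $Q_t\leq Q_{t-1}+\Gamma$. For a full round, put $\epsilon_t=\Delta_t/m_{t+D}$. We claim that
$$\sqrt{Q_t}\leq\sqrt{Q_{t-1}+\Gamma}+(D+2)\sqrt S\,\epsilon_t. \tag{12}$$
We may assume that $Q_t>Q_{t-1}$. Write $x=\sqrt{m_{t+D}}$ and $y=\sqrt{Q_{t-1}}$. Lemma 2 gives $2(y-x)\leq D\Delta_t\sqrt H$.

Apply Lemma 1 with $a=b/x^2$. By (10), $|ap_{j,t}-b|\leq b\epsilon_t$. The triangle inequality in $\mathbb R^{n+1}$ and (7) yield
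$$\sqrt{Q_t}\leq\sqrt{(y+by/x^2)^2+\Gamma-2b}+\sqrt S\,\epsilon_t. \tag{13}$$
Let $y'=\sqrt{y^2+2b}$. Then $y'-y\geq b/y'\geq2b/x-by'/x^2$. Consequently
$$y+\frac{by}{x^2}-y'\leq\frac{b(y+y'-2x)}{x^2}\leq\frac{b\big(D\Delta_t\sqrt H+\sqrt{2b}\big)}{x^2}\leq(D+1)\sqrt S\,\epsilon_t.$$
The last step uses $b\sqrt H\leq\sqrt S$, $2b\leq S$ and $b\leq S/n\leq\Delta_t$. Since $\Gamma-2b\geq0$, substituting in (13) and using the triangle inequality proves (12).

*Summation.* For $e\geq0$ we have $\big((\sqrt G+e)^2+\Gamma\big)^{1/2}\leq\sqrt{G+\Gamma}+e$. Induction therefore gives
$$\sqrt{Q_T}\leq\sqrt{G_T}+(D+2)\sqrt{\bar S}\sum_{t\leq T,\ t\text{ full}}\epsilon_t.$$
The first full round contributes at most $1$ to the sum. After it, $m_{t-1}\geq1$ and $\epsilon_t\leq\ln(m_{t+D}/m_{t-1})$. These logarithms telescope to at most $(D+1)\ln N_T$. This proves (3).

*Part (a).* On the complete network, $u_{j,t}=f_{t-1}$ for all $j$. Let $c$ attain the maximum in (1), and put $w=\sum_jc_jw_{j,t}=f_{t-1}+\sum_jc_j\mathbb 1_{j,t}$. Then
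$$Q_t\geq2\langle w,\mathbb 1\rangle-\|w\|^2=Q_{t-1}+\Gamma. \tag{14}$$
Hence $P_{i,T+1}\geq Q_T\geq G_T$.

*Part (b).* By scaling, take $\nu=1$, and put $\gamma=2-1/n$. All agents have the same worth $P_t$. The vectors $f_t$ and $\frac1n\sum_ju_{j,t}$ are invariant under the automorphism group. Averaging over that group shows that they are multiples of $\sum_jw_{j,t}$ and of $f_{t-1}$, respectively. For $t\geq2$ it follows that
$$\frac1{Q_t}=\frac{(1-d)^2}{Q_{t-1}}+\frac{d^2}n,\qquad d=\frac1{P_t}\in\Big[\frac1{Q_{t-1}+1},\ \frac1t\Big].$$
We show by induction that $Q_t\geq\gamma t$, starting from $Q_1=n$. The right side is convex in $d$. At the left endpoint it is at most $1/(Q_{t-1}+\gamma)$. At the right endpoint it is at most $((t-1)/\gamma+1/n)/t^2$. Both are at most $1/(\gamma t)$.

Since $\sum_{t\leq T}\Delta_t=O(T)$, some $t\in[T-D-T^{3/4},T-D]$ has $\Delta_t=O(T^{1/4})$. Lemma 2 at this $t$ gives $\sqrt{P_T}\geq\sqrt{\gamma T}-O(T^{1/4})$. Together with (3), this proves (b). $\square$

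### B. Proof of Theorem 2, Tracking a Drifting State

An agent's new sample noise is uncorrelated with the errors of its other inputs. Its optimal weight on the new sample mean is therefore $d_j=\nu_jV_j$, and $V_j>0$ because $q>0$. Let $A$ be the matrix of weights on neighbors, so that $A\mathbb 1=\mathbb 1-d$. The steady-state covariance satisfies
$$\Sigma=A(\Sigma+q\mathbb 1\mathbb 1^{\top})A^{\top}+\mathrm{diag}(\nu_jV_j^2).$$
Let $c$ minimize $c^{\top}\Sigma c$ subject to $c^{\top}\mathbb 1=1$, with minimum $v$. Then $\Sigma\succeq v\mathbb 1\mathbb 1^{\top}$, so
$$v\geq(v+q)(1-c^{\top}d)^2+\sum_jc_j^2\nu_jV_j^2.$$
Hence $q\leq2(v+q)c^{\top}d-\sum_jc_j^2\nu_jV_j^2$, and in particular $c^{\top}d>0$.

Put $V=\min_jV_j\geq v$ and $U=V+q$. Let $z_j=c_jV_j/U$ and $\rho_j=V/V_j$, so that $\sum_jz_j\rho_j=V/U\leq1$. Replacing $v+q$ by $U$ above gives
$$\frac q{U^2}\leq\sum_j\nu_j(2z_j-z_j^2)\leq2b+\sum_j\big[2z_j(\nu_j-b\rho_j)-\nu_jz_j^2\big]\leq2b+\sum_j\frac{(\nu_j-b\rho_j)^2}{\nu_j}.$$
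An agent can copy a neighbor at an extra cost of $q$. Thus $V_j\leq V+Dq$ and $0\leq1-\rho_j\leq Dq/U$. By (7) and the triangle inequality,
$$\frac{\sqrt q}U\leq\sqrt\Gamma+\frac{Dq\sqrt S}U,$$
which rearranges to (4).

On the complete network, all agents combine their new samples with the same estimate, whose error variance is $v+q$. The calculation in (14) gives $1/v\geq1/(v+q)+\Gamma$. Hence $v^2\leq q/\Gamma$, and $V_i\leq v+q$ completes the proof. $\square$

### C. Proof of Theorem 3, Identical Agents

The function $\Lambda$ is convex, negative on $(0,1)$ and positive on $(1,\infty)$. Since the log-likelihood ratio takes both signs, $\Lambda(c)\geq a_0|c|-a_1$ for some positive constants $a_0,a_1$.

Let $I(g)$ be the integral in (6), so that $I(1)<0$. For $g>1$ and $u=1/(g-1)$, the substitution $w=x^{1/g-1}/n$ shows that $I(g)$ is a positive multiple of
$$J(u)=\int_{1/n}^\infty\Lambda(w)\,w^{-2-u}\,dw.$$
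By the sign pattern of $\Lambda$, the function $J$ is nonincreasing, and strictly decreasing where it is finite. Hence $I(g)<0$ for $1\leq g<g_n$.

*Converse.* Let an honest rule have common rate $gK$ with $g>1$. Fix $i$ and a large $T$, and put $c(t)^{\top}=e_i^{\top}A(T)\cdots A(t+1)$, where $A(t)=[a_{ij}(t)]$. Then $\boldsymbol\phi_{i,T}=\sum_{t\leq T}c(t)^{\top}\boldsymbol\lambda_t$, and (5) says that
$$\sum_{t\leq T}\sum_j\Lambda(c_j(t))\leq0. \tag{15}$$
In particular, $\sum_{t,j}|c_j(t)|=O(T)$.

Let $F(t)=\sum_{\tau\leq t}\sum_jc_j(\tau)$. Write $\mathbb E_\theta\{\boldsymbol\phi_{j,t}\}=gKt(1+\eta_{j,t})$, where $\eta_{j,t}\to0$. Taking expectations in $c(t)^{\top}\boldsymbol\phi_t=\sum_{\tau\leq t}c(\tau)^{\top}\boldsymbol\lambda_\tau$ gives
$$F(t-1)=\Big(1-\frac1{gt}\Big)F(t)+\sum_jc_j(t)\eta_{j,t},\qquad F(T)=gT+o(T).$$
For fixed $x\in(0,1]$, the error terms with $t\geq xT$ have absolute sum $o(T)$. Iterating backward yields $F(\lfloor xT\rfloor)=gTx^{1/g}+o(T)$.

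Take a partition $0<x_0<\cdots<x_k=1$. Apply Jensen's inequality to (15) on each block of rounds, and let $T\to\infty$:
$$x_0\min\Lambda+\sum_{l=1}^k(x_l-x_{l-1})\,\Lambda\Bigg(\frac{g\big(x_l^{1/g}-x_{l-1}^{1/g}\big)}{n(x_l-x_{l-1})}\Bigg)\leq0.$$
Refining the partition and then letting $x_0\to0$ gives $I(g)\leq0$. Thus $g\leq g_n$.

*Achievability.* Let $W$ be a lazy Metropolis matrix of the graph. Put $\alpha=1-1/g$ and use
$$A(t)=\Big(\frac t{t-1}\Big)^\alpha W\quad(t\geq2),\qquad\text{so that}\qquad c_j(t)=\Big(\frac Tt\Big)^\alpha[W^{T-t}]_{ij}. \tag{16}$$
Since $[W^k]_{ij}\to1/n$, the common rate is $K/(1-\alpha)=gK$. For $g=1$ all weights lie in $[0,1]$, so the rule is honest.

Now let $1<g<g'<g_n$, and divide the sum in (15) by $nT$. The rounds $t>\delta T$ contribute $\int_\delta^1\Lambda(x^{-\alpha}/n)\,dx$ in the limit. For small $\delta$ and $t\leq\delta T$,
$$0\leq c_j(t)\leq(T/t)^\alpha\leq(T/t)^{1-1/g'}/n.$$
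So these rounds contribute at most $\int_0^\delta\Lambda(x^{1/g'-1}/n)\,dx$, which tends to zero with $\delta$ because $I(g')$ is finite. The limit superior of the normalized sum is at most $I(g)<0$, and the rule is honest.

*Evaluation.* For a Gaussian shift, $\Lambda(c)=K(c^2-c)$. Then $I(g)=\infty$ for $g\geq2$, and for $g<2$,
$$I(g)=\frac{Kg}n\Big(\frac1{n(2-g)}-1\Big).$$
This gives $g_n=2-1/n$.

In general, $\Lambda(w)/w$ increases from $-K'$ to $L$ on $(0,\infty)$. Fix $s>0$, take $u=s/\ln n$, and substitute $w=e^{y/u}$. As $n\to\infty$,
$$uJ(u)=\int_{-s}^\infty\frac{\Lambda(e^{y/u})}{e^{y/u}}\,e^{-y}\,dy\ \longrightarrow\ L-K'(e^s-1).$$
This follows from bounded convergence on $y<0$ and monotone convergence on $y>0$. The limit is positive for $s<\ln(1+L/K')$ and negative for larger $s$, which gives the stated limit of $g_n/\ln n$. $\square$

### D. Proof of Theorem 4, Heterogeneous Agents

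We first realize signed influences on an arbitrary graph. The successive perturbations follow an idea of Fisher and Fuller [21].

**Lemma 3.** *For a dense set of vectors $c$ with $\sum_jc_j=1$, there is a real matrix $W$, supported on the edges and the diagonal, such that $W^k\to\mathbb 1c^{\top}$ geometrically.*

*Proof.* Order the agents so that each $k\geq2$ has a neighbor $l<k$. Assume that all $c_k$ and all partial sums $C_k=c_1+\cdots+c_k$ are nonzero, which is a dense condition. We construct a symmetric Laplacian $L_k$ with real edge weights on the first $k$ agents. It will have the property that $M_k=\mathrm{diag}(c_1,\ldots,c_k)^{-1}L_k$ has a simple eigenvalue zero, and its other eigenvalues have positive real part. The right and left null vectors are then $\mathbb 1$ and $(c_1,\ldots,c_k)$.

Start with $L_1=0$. Given $L_{k-1}$, add the edge $\{l,k\}$ with weight $\varepsilon$. At $\varepsilon=0$, zero is a semisimple double eigenvalue. Its spectral projector $\Pi$ has the diagonal blocks $\mathbb 1(c_1,\ldots,c_{k-1})/C_{k-1}$ and $1$. By first-order perturbation theory, the two eigenvalues near zero have sum
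$$\varepsilon\,(e_l-e_k)^{\top}\Pi\,\mathrm{diag}(c_1,\ldots,c_k)^{-1}(e_l-e_k)+O(\varepsilon^2)=\frac{\varepsilon\,C_k}{C_{k-1}c_k}+O(\varepsilon^2).$$
One of them is exactly zero. For small $\varepsilon$ of the appropriate sign, the other is positive, and the remaining eigenvalues keep a positive real part. Finally, take $W=I-hM_n$ with $h>0$ small. $\square$

*Part (a), converse.* Represent $\boldsymbol\phi_{i,t}$ by its vector $w_{i,t}$ of weights on the log-likelihood ratios of individual samples. These vectors satisfy the hypothesis of Lemma 1. A common rate $\kappa\gamma$ means that $\langle w_{i,t},\mathbb 1\rangle/t\to\gamma$. Honesty means that eventually $\|w_{i,t}\|^2\leq\langle w_{i,t},\mathbb 1\rangle$. Since $Q_t\geq2\langle w_{i,t},\mathbb 1\rangle-\|w_{i,t}\|^2$, we get
$$\liminf_tQ_t/t\geq\gamma.$$
If some $\nu_j=0$, then $Q_t\leq St=\Gamma t$ and we are done. Otherwise suppose that $\gamma>\Gamma$, and recall that $\Gamma\geq2b$. Lemma 1 with $a=b/(\gamma t)$, together with (7), gives
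$$Q_t\leq\Big(1+\frac{2b/\gamma+o(1)}t\Big)Q_{t-1}+\Gamma-2b+o(1).$$
Unrolling this recursion yields
$$\limsup_t\frac{Q_t}t\leq\frac{\Gamma-2b}{1-2b/\gamma}<\gamma,$$
a contradiction.

*Part (a), achievability.* Let $0<\gamma<\Gamma$. By (1) and Lemma 3, choose $c$ and $W$ so that $\beta_1=\sum_j\nu_jc_j$ and $\beta_2=\sum_j\nu_jc_j^2$ satisfy $2\beta_1-\beta_2>\gamma$. Use (16) with $\alpha=1-\beta_1/\gamma$, which is less than $1/2$. Then
$$\frac{\langle w_{i,T},\mathbb 1\rangle}T\to\frac{\beta_1}{1-\alpha}=\gamma,\qquad \frac{\|w_{i,T}\|^2}T\to\frac{\beta_2}{1-2\alpha}=\frac{\gamma\beta_2}{2\beta_1-\gamma}<\gamma.$$
The rule is therefore honest, with common rate $\kappa\gamma$.

*Part (b).* Convexity gives $\Lambda_j(c)\geq K_j(c-1)$. So (5) implies $\mathbb E_\theta\{\boldsymbol\phi_{i,T}\}\leq T\sum_jK_j$.

Conversely, fix an agent without data, for whom $\Lambda_j\equiv0$. Choose $c$ as in Lemma 3, with $c_j\in(0,1)$ close to $1$ for all other agents, and use $A(t)=W$. Then
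$$\frac1T\ln\mathbb E_{\theta'}\{e^{\boldsymbol\phi_{i,T}}\}\to\sum_j\Lambda_j(c_j)<0.$$
The rule is honest, and its common rate $\sum_jc_jK_j$ is arbitrarily close to $\sum_jK_j$. $\square$

### E. Proof of Theorem 5, Intermittence and Memory

*Part (a).* Call a nonempty batch in round $t$ *isolated* if no other batch arrives in rounds $t-D+1,\ldots,t$. Isolated batches are at least $D$ rounds apart. By (9), (10) and $P_{j,t}=p_{j,t}+\nu_{j,t}$, the worth $P_{i,T}$ is at least the total size of the isolated batches up to round $T-D$. The expected isolated size per round is at least $(1-p)^{nD}\sum_j\nu_j$. The ergodic theorem gives the claim.

*Part (b).* We adapt the projection argument that Kearns, Roth and Ryu [22] use for a fixed set of features. Under (III), $w_{j,t}$ is still the projection of $\mathbb 1$ onto a space containing the neighbors' vectors. So $P_{i,t+D}\geq P_{j,t}$, and the second inequality in (9) holds. The space also contains the indicator $o_{j,t}$ of all of agent $j$'s samples so far.

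Let $M_t=\max_iP_{i,t}$, attained by a vector $w$. Put $R_t=N_t-M_t$ and $h=M_{t+D}-M_t$. Since $\mathbb 1-w_{j,t+D}$ is orthogonal to $o_{j,t+D}$,
$$R_{t+D}\leq N_{t+D}-M_t=\sum_j\langle w_{j,t+D}-w,\ o_{j,t+D}\rangle\leq\sqrt{Dh}\,\sqrt{nN_{t+D}}.$$
If $h\leq D\bar S$, this gives $R_{t+D}\leq D\sqrt{n\bar SN_{t+D}}$. Otherwise $R_{t+D}\leq R_t$. For $t<D$ we have $R_t\leq N_t\leq\sqrt{D\bar SN_t}$. By induction, $R_t\leq D\sqrt{n\bar SN_t}$ for all $t\leq T$.

For $T\geq D$, the claim follows from $P_{i,T}\geq M_{T-D}\geq N_T-D\bar S-R_{T-D}$. For $T<D$ it is trivial. $\square$

## REFERENCES

[1] M. A. Rahimian and A. Jadbabaie, "Distributed estimation and learning over heterogeneous networks," arXiv preprint, Nov. 2016.

[2] M. H. DeGroot, "Reaching a consensus," *Journal of the American Statistical Association*, vol. 69, pp. 118–121, 1974.

[3] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, no. 1, pp. 210–225, 2012.

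[4] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Transactions on Automatic Control*, vol. 62, no. 11, 2017.

[5] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Transactions on Information Theory*, vol. 64, no. 9, 2018.

[6] P. Molavi, A. Tahbaz-Salehi, and A. Jadbabaie, "A theory of non-Bayesian social learning," *Econometrica*, vol. 86, no. 2, 2018.

[7] M. A. Rahimian and A. Jadbabaie, "Bayesian learning without recall," arXiv:1601.06103, 2016.

[8] P. Alriksson and A. Rantzer, "Distributed Kalman filtering using weighted averaging," *International Symposium on Mathematical Theory of Networks and Systems*, 2006.

[9] R. Olfati-Saber, "Kalman-consensus filter: Optimality, stability, and performance," *IEEE Conference on Decision and Control*, 2009.

[10] E. Mossel and O. Tamuz, "Iterative maximum likelihood on networks," *Advances in Applied Mathematics*, vol. 45, no. 1, 2010.

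[11] R. M. Frongillo, G. Schoenebeck, and O. Tamuz, "Social learning in a changing world," *Workshop on Internet and Network Economics*, 2011.

[12] K. Dasaratha and K. He, "Aggregative efficiency of Bayesian learning in networks," arXiv:1911.10116, 2019.

[13] K. Dasaratha, B. Golub, and N. Hak, "Learning from neighbours about a changing state," *Review of Economic Studies*, vol. 90, no. 5, 2023.

[14] W. Huang, P. Strack, and O. Tamuz, "Learning in repeated interactions on networks," *Econometrica*, vol. 92, no. 1, 2024.

[15] M. Harel, E. Mossel, P. Strack, and O. Tamuz, "Rational groupthink," *Quarterly Journal of Economics*, vol. 136, no. 1, 2021.

[16] K. L. Chung, "On a stochastic approximation method," *Annals of Mathematical Statistics*, vol. 25, no. 3, 1954.

[17] V. Vovk and R. Wang, "E-values: Calibration, combination and applications," *Annals of Statistics*, vol. 49, no. 3, 2021.

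[18] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[19] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[20] V. Bordignon, M. Kayaalp, V. Matta, and A. H. Sayed, "Social learning with non-Bayesian local updates," *European Signal Processing Conference*, 2023.

[21] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proceedings of the Cambridge Philosophical Society*, vol. 54, 1958.

[22] M. Kearns, A. Roth, and E. Ryu, "Networked information aggregation via machine learning," arXiv preprint, 2025.
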